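# How Wide Must a Context Be? Three Regimes for Choice from Max-Pooled Pairs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CARE architecture summarizes a basket of items by applying a network to every pair of items and max pooling the results into a vector of dimension $d$. The selected item is the one farthest from a context computed from this vector. CARE was introduced for triplets, with larger baskets left as an open direction. In this paper, we ask how large $d$ must be for the model to express every choice rule on baskets of $K$ out of $n$ items. The answer has at least three regimes. For $K=3,4$, dimension $2$ suffices for every $n$. For $5\le K\le 8$, the optimal dimension is $\Theta(\log\log\log n)$. For every fixed $K\ge 111$, it is $\Theta(\log\log n)$, the same order as for pooling single items. The last bound follows from a Ramsey-type theorem: given $d$ linear orders on the edges of a complete graph with $2^{2^{Cd}}$ vertices, some clique on at most $111$ vertices has a vertex that lies in none of its $d$ top edges.**

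***Index Terms*—Odd-one-out Problem, Max Pooling, Expressivity, Scrambling Permutations, Ramsey Theory.**

## I. Introduction

Which item a person picks from a basket can depend on everything else in the basket. A model of such choices therefore needs a summary of the whole basket, and the size of that summary limits the context effects it can express.

Alves and Ledent [1] proposed a particular summary in their model CARE. Every pair of items is mapped to $\mathbb R^d$, and only the coordinatewise maximum is kept. They study triplets, and name groups of more than three items as a direction for future work. The layer extends to such groups without modification.

Each pooled coordinate, however, reports on a single winning pair. An item that belongs to no winning pair leaves no trace in the context. This raises a question: *how many coordinates does the layer need, and what does it gain by pooling pairs rather than items?* Since $d$ pairs cover at most $2d$ items, one might expect about $K/2$ coordinates to suffice. This is correct up to $K=4$ and false from $K=5$ onwards.

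The contributions of this paper are the following:

- we show that dimension $2$ is universal for baskets of three or four items, and that no fixed dimension is universal for baskets of five;
- we prove that the optimal dimension is $\Theta(\log\log\log n)$ for $5\le K\le 8$, which is exponentially smaller than for pooling single items;
- we prove, as our main result, that this advantage disappears for larger baskets: for fixed $K\ge111$ the optimal dimension is $\Theta(\log\log n)$;
- we show that the lower bounds hold for almost all choice rules, whatever the depth and hidden widths of the networks.

## II. Related Works

The permutational layer of CARE comes from [2]. It is a max-pooling form of pairwise Janossy pooling [3], and its single-item counterpart is PointNet [4]. The theory in [1] concerns generalization and does not address expressivity.

**Latent dimension of set networks:** Wagstaff et al. [5] showed that continuous single-item pooling needs dimension at least the set size. For sums over pairs and longer tuples, lower bounds were obtained by Syed, Nambiar and Siegel [6]. These results concern continuous inputs. On a finite catalogue, sum pooling is already universal in dimension one [7], so the obstruction studied here is of a different kind. A doubly logarithmic lower bound on finite ground sets appears in [8], for embeddings whose coordinatewise order must reproduce set inclusion. CARE is not subject to that requirement, and for $K\le8$ it goes below that bound.

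**Scrambling permutations:** The closest earlier work is that of Spencer and Hajnal [9]. For fixed $K\ge3$, they showed that $\Theta(\log\log n)$ linear orders are necessary and sufficient to put each element of each $K$-set on top at least once. This is the single-item version of our problem. Further growth rates for families of orders on items were found in [10]. We order pairs instead, and we know of no earlier bounds for this version. It is related in spirit to the Erdős–Gyárfás colouring problem [11].

**Proof techniques:** Our construction for $K\le 8$ uses the stepping-up idea of Erdős and Hajnal [12]. The main lower bound uses the box-covering theorem of Bárány and Lehel [13], [14]. It also adapts four known ideas: labelling points by families of subsets of the orders [9], [15], the halving algorithm [16], equilibria of tournament games [17], and the conversion of leave-one-out guarantees into short descriptions through the minimax theorem [18]–[20].

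## III. Model and properties

### A. CARE on baskets of $K$ items

Let $E$ be a set of $n$ items. A *basket* is a $K$-element subset of $E$. A *choice rule* $r$ assigns an item $r(S)\in S$ to each basket $S$. Inequalities and maxima of vectors are coordinatewise, $\vee$ denotes the maximum, and $\log$ has base $2$.

**Permutational layer:** A model of *width* $d$ has an embedding $\chi_u\in\mathbb R^d$ for each item, and two ReLU networks $\phi:\mathbb R^{2d}\to\mathbb R^d$ and $\bar\phi:\mathbb R^d\to\mathbb R^d$ of arbitrary size. It computes

$$Z(S)=\max_{u,v\in S}\phi(\chi_u,\chi_v),\qquad \rho(S)=\bar\phi(Z(S)).$$

For $K=3$ this is the model of [1].

**Distance-based classifier:** The model *realizes* $r$ if, for every basket $S$, the item $r(S)$ is the unique maximizer of $\|\rho(S)-\chi_u\|$ over $u\in S$. We write $d(n,K)$ for the least width at which every choice rule can be realized.

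**Hidden items:** A *pair feature* on a finite set $V$ is a map $f$ from the unordered pairs of distinct elements of $V$ to $\mathbb R^d$. For $|S|\ge2$, put

$$F(S)=\max_{\{u,v\}\subseteq S}f(u,v).$$

For $|S|\ge3$, an item $x\in S$ is *hidden in $S$* if $F(S)=F(S\setminus\{x\})$. The map $Z$ has the form $F$: take $f(u,v)=Z(\{u,v\})$.

### B. On the width required for universality

**Theorem 3.1:** Fix $K\ge3$ and let $n$ be large. Then

$$d(n,K)=\begin{cases}2&\text{if }K=3,4,\\ \Theta(\log\log\log n)&\text{if }5\le K\le 8,\\ \Theta(\log\log n)&\text{if }K\ge111.\end{cases}$$

For every $K\ge5$, we have $\frac13\log\log\log n\le d(n,K)\le O_K(\log\log n)$. In each case, models narrower than the lower bound realize only a vanishing fraction of all choice rules.

*Proof:* See Appendix.

The third regime rests on the following statement, which involves no networks.

**Theorem 3.2:** There is an absolute constant $C$ with the following property. If $|V|\ge 2^{2^{Cd}}$, then every pair feature on $V$ with values in $\mathbb R^d$ has a hidden item in some set of at most $111$ items.

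*Proof:* See Appendix.

Ramsey's theorem for triples gives a hidden item once $|V|$ is triply exponential in $d$. Our construction shows that this tower height is necessary for sets of five to eight items. Theorem 3.2 removes one exponential while keeping the size of the set independent of $d$. The difficulty is that every item added to outrank the pairs at $x$ creates a new pair at $x$, which must be outranked in turn.

*Remarks:*

1) If single items are pooled instead of pairs, the optimal width is $\Theta(\log\log n)$ for every fixed $K\ge3$. The upper bound follows from [9] as in Proposition A.2. For the lower bound, repeated use of the Erdős–Szekeres theorem finds, among $(K-1)^{2^d}+1$ items, a sequence of $K$ that is monotone in every coordinate. Its second item is hidden, and Proposition A.4 applies. Thus pairs gain at most a constant factor when $K\ge111$.

2) The upper bounds use bias-free networks and nonnegative embeddings, as in [1]. Only $\bar\phi$ depends on the rule. In particular, one fixed planar embedding is compatible with every labelling of the triplets. The meaning found in trained embeddings must therefore come from the limited size of the networks, the regularization or the training procedure.

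3) The theorem concerns exact realization. A uniformly random order on pairs puts a given item of a basket in the top pair with probability $2/K$. By the proof of Proposition A.2, width $O(K\log(K/\varepsilon))$ therefore suffices to match any rule on a $1-\varepsilon$ fraction of baskets.

## IV. Conclusion

The width needed by a max-pooled pairwise context is constant for baskets of at most four items, triply logarithmic for five to eight, and doubly logarithmic from $111$ onwards. We have not determined its order for $9\le K\le110$, where only the general bounds of Theorem 3.1 apply. The constant $111$ has not been optimized. It also remains open whether pooling over triples, or longer tuples of fixed length, loses its advantage in the same way.

## References

[1] R. Alves and A. Ledent, "Context-Aware REpresentation: Jointly learning item features and selection from triplets," *IEEE Trans. Neural Netw. Learn. Syst.*, 2024.

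[2] N. Guttenberg, N. Virgo, O. Witkowski, H. Aoki, and R. Kanai, "Permutation-equivariant neural networks applied to dynamics prediction," arXiv:1612.04530, 2016.

[3] R. L. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro, "Janossy pooling: Learning deep permutation-invariant functions for variable-size inputs," in *ICLR*, 2019.

[4] C. R. Qi, H. Su, K. Mo, and L. J. Guibas, "PointNet: Deep learning on point sets for 3D classification and segmentation," in *CVPR*, 2017.

[5] E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner, "Universal approximation of functions on sets," *J. Mach. Learn. Res.*, vol. 23, 2022.

[6] A. Syed, A. Nambiar, and J. W. Siegel, "Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling," arXiv:2605.08377, 2026.

[7] M. Zaheer et al., "Deep sets," in *NeurIPS*, 2017.

[8] S. Sarangi, Y. Sverdlov, N. Dym, and A. De, "Monotone and separable set functions: Characterizations and neural models," arXiv:2510.23634, 2025.

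[9] J. Spencer, "Minimal scrambling sets of simple orders," *Acta Math. Acad. Sci. Hungar.*, vol. 22, pp. 349–353, 1972.

[10] A. Girão, L. Michel, and Y. Tamitegama, "Small families of partially shattering permutations," arXiv:2407.05773, 2024.

[11] D. Conlon, J. Fox, C. Lee, and B. Sudakov, "The Erdős–Gyárfás problem on generalized Ramsey numbers," *Proc. London Math. Soc.*, vol. 110, pp. 1–18, 2015.

[12] P. Erdős, A. Hajnal, and R. Rado, "Partition relations for cardinal numbers," *Acta Math. Acad. Sci. Hungar.*, vol. 16, 1965.

[13] I. Bárány and J. Lehel, "Covering with Euclidean boxes," *European J. Combin.*, vol. 8, pp. 113–119, 1987.

[14] J. Pach, "A remark on transversal numbers," in *The Mathematics of Paul Erdős II*, pp. 310–317, Springer, 1997.

[15] S. Hoşten and W. D. Morris, "The order dimension of the complete graph," *Discrete Math.*, vol. 201, 1999.

[16] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

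[17] D. C. Fisher and J. Ryan, "Tournament games and positive tournaments," *J. Graph Theory*, vol. 19, 1995.

[18] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting $\{0,1\}$-functions on randomly drawn points," *Inform. and Comput.*, vol. 115, 1994.

[19] S. Moran and A. Yehudayoff, "Sample compression schemes for VC classes," *J. ACM*, vol. 63, 2016.

[20] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," in *FOCS*, 2021.

[21] P. Erdős and R. Rado, "Combinatorial theorems on classifications of subsets of a given set," *Proc. London Math. Soc.* (3), vol. 2, 1952.

## Appendix

We begin with three known results.

**Proposition A.1:**

(i) [9] For fixed $s$, an $m$-element set has a family of $O_s(\log\log m)$ linear orders such that each element of each subset of size at most $s$ is the largest element of that subset in some order.

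(ii) [21] For fixed $K$ and any $q\ge2$, every $q$-colouring of the triples of a set of size at least $2^{2^{C_Kq\log q}}$ has a $K$-subset whose triples all have the same colour.

(iii) [13], [14] Every finite $X\subset\mathbb R^d$ has a subset $X_0$ of size at most $2^{2^{d+2}}$ such that each point of $X$ lies in the axis-parallel box spanned by two points of $X_0$.

### A. Upper bounds

A family of linear orders on the pairs of $E$ is *revealing* if each item of each basket belongs to the top pair of that basket in at least one order.

**Proposition A.2:** If there is a revealing family of $d\ge2$ orders, then $d(n,K)\le d$.

*Proof:* A bias-free ReLU network can take arbitrary nonnegative values at finitely many nonzero, pairwise non-proportional points $p_j$. Indeed, put $\lambda_j(p)=\langle p,p_j\rangle/\|p_j\|^2$. For large $L$, the function

$$p\mapsto\operatorname{ReLU}\big(\lambda_j(p)-L\|p-\lambda_j(p)p_j\|_1\big)$$

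is such a network, equals $1$ at $p_j$, and vanishes at the other points.

Choose pairwise non-proportional embeddings $\chi_u$ on the unit circle with centre $o=(2,2,0,\dots,0)$ in the plane of the first two coordinates. The inputs $(\chi_u,\chi_v)$ are then pairwise non-proportional. Choose algebraically independent positive numbers $f_i(u,v)$ such that $f_i$ induces the $i$th order. Let $\phi(\chi_u,\chi_v)=f(u,v)$ for $u\ne v$, and $\phi(\chi_u,\chi_u)=0$. Then $Z=F$.

Suppose $F(S)$ and $F(S')$ are proportional. Then $F_i(S)F_j(S')=F_i(S')F_j(S)$ for $i\neq j$. By algebraic independence, $S$ and $S'$ have the same top pair in every order. Each basket is the union of its top pairs, so $S=S'$.

We may therefore set $\bar\phi(F(S))=2o-\chi_{r(S)}$. This is the point of the circle opposite $\chi_{r(S)}$, so $r(S)$ is the unique farthest item. ∎

**Proposition A.3:** There are revealing families of size $2$ for $K\le4$, of size $O(\log\log\log n)$ for $K\le8$, and of size $O_K(\log\log n)$ for every $K$.

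*Proof:* Identify $E$ with $\{0,\dots,n-1\}$, and break all ties below arbitrarily.

For $K\le4$, order the pairs by $u+v$ and by $-(u+v)$. The top pairs consist of the two largest and the two smallest items.

For general $K$, take the orders on items from Proposition A.1(i) with $s=K$. In each, rank a pair by its larger element.

For $K\le8$, write the items as binary strings of length $\lceil\log n\rceil$. Let $w(u,v)$ be the longest common prefix of $u$ and $v$, and call its length its *level*. Apply Proposition A.1(i) with $s=7$ to the set of levels. For each resulting order $\pi$ and each pair of signs $\epsilon,\epsilon'$, order the pairs lexicographically by

$$\big(\text{rank in }\pi\text{ of the level of }w(u,v),\ \ \epsilon\,w(u,v),\ \ \epsilon'(u+v)\big),$$

where prefixes of equal length are read as integers. This gives $O(\log\log\log n)$ orders.

A basket $S$ has $K-1\le7$ *branch points* $w(u,v)$. Each splits the items of $S$ that extend it into two sides. Call a branch point *outer* if it is the first or last branch point of $S$ on its level. For any outer $w$, we can choose $\pi$ and $\epsilon$ so that the top pair of $S$ has prefix $w$. The sign $\epsilon'$ then selects the minima, or the maxima, of its two sides.

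Let $x\in S$, and let $w_1,w_2$ be the longest and second longest branch points that are prefixes of $x$. The item $x$ is alone on its side of $w_1$. If $w_2$ does not exist, then $w_1$ is alone on its level and we are done. Otherwise, the side of $w_2$ containing $x$ consists of the items extending $w_1$, so $x$ is its minimum or maximum.

It thus suffices that $w_1$ or $w_2$ is outer. If neither is, each of their two levels carries at least three branch points. Three branch points on the level of $w_2$ force at least two shorter ones. This gives eight branch points, a contradiction. ∎

### B. From hidden items to unrealizable rules

**Proposition A.4:** Fix $K\ge3$. Let $d\le\log n$ and $K\le N\le n^{1/(2K)}$. Suppose every $d$-dimensional pair feature on $N$ items has a hidden item in some $K$-set. Then models of width at most $d$ realize a fraction $o(1)$ of the choice rules on $n$ items.

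*Proof:* Consider the pair feature of a model, padded with zeros to dimension $d$. Whether $F(S)=F(S')$ depends only on the weak orders that its coordinates induce on pairs. There are at most $n^{2dn^2}$ such systems of orders. Fix one.

By averaging over $N$-subsets, at least $\binom nK/\binom NK\ge\binom nK/\sqrt n$ baskets have a hidden item. Label each by a $(K-1)$-set obtained by deleting a hidden item, and match up baskets with equal labels. At most $n^{K-1}$ baskets remain unmatched. We obtain $\Omega(n^{K-1/2})$ couples $(S,S')$, with no basket used twice, such that $F(S)=F(S')$ and $|S\cap S'|=K-1$.

The two baskets of a couple have the same context. Hence $r(S)$ and $r(S')$ cannot be two different members of $S\cap S'$ if $r$ is realized. A uniformly random rule violates this condition with probability $(K-1)(K-2)/K^2\ge2/9$, independently for each couple. The fraction of realizable rules is therefore at most

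$$n^{2dn^2}\,(7/9)^{\Omega(n^{5/2})}=o(1).\qquad∎$$

From now on we assume that every coordinate of a pair feature is injective. This loses nothing, because an item that is hidden after ties are broken was hidden before.

**Proposition A.5:** Fix $K\ge5$. Every $d$-dimensional pair feature on at least $2^{2^{3C_Kd6^d}}$ items has a hidden item in some $K$-set.

*Proof:* Order the items. Colour each triple $u<v<w$ by the relative order of $f_i(u,v)$, $f_i(u,w)$ and $f_i(v,w)$ for all $i$. There are $6^d$ colours, so Proposition A.1(ii) gives a monochromatic set $v_1<\dots<v_K$.

Fix $i$. For $a<b$, the value $f_i(v_a,v_b)$ is monotone in $a$ and monotone in $b$. So the top pair has $a\in\{1,b-1\}$ and $b\in\{a+1,K\}$. The values $f_i(v_a,v_{a+1})$ are also monotone in $a$. The top pair is therefore $\{v_1,v_K\}$, $\{v_1,v_2\}$ or $\{v_{K-1},v_K\}$. None contains $v_3$, which is thus hidden. ∎

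### C. Four neighbours suffice for many tests

The next proposition outranks one item $x$ in many tests at once. The helpers $z,z'$ may depend on the test, but their pairs with $x$ are all outranked using a single set $P$ of at most four items.

**Proposition A.6:** There is an absolute constant $C_1$ with the following property. Let $f$ be a $d$-dimensional pair feature on $W$, and let $g_1,\dots,g_\ell:W\to\mathbb R^d$ have injective coordinates, where $\ell\ge1$. Put $m=\ell2^d$ and suppose $|W|\ge2^{C_1m^5}$. Then there are $x\in W$ and $P\subseteq W\setminus\{x\}$, with $1\le|P|\le4$, such that for every $\lambda\le\ell$ some $z,z'\in W\setminus(P\cup\{x\})$ satisfy

$$g_\lambda(x)\le g_\lambda(z)\vee g_\lambda(z'),\qquad f(x,z)\le\max_{p\in P}f(p,z),\qquad f(x,z')\le\max_{p\in P}f(p,z').\tag{1}$$

*Proof:* Let $\Sigma=\{\pm1\}^d$, $J=8m^2$ and $N=mJ+1$. For $x\ne z$, define the pattern

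$$s(x,z)=\big(\operatorname{sgn}(g_\lambda(z)-g_\lambda(x))\big)_{\lambda\le\ell}\in\Sigma^\ell.$$

Note that $s(z,x)=-s(x,z)$. A *brick* is a product $A_1\times\dots\times A_\ell$ of subsets of $\Sigma$, and there are at most $2^m$ bricks. Let $H_0$ be the family of sets $h$ that are unions of $J$ bricks and satisfy $h\cap(-h)=\emptyset$. Then $|H_0|\le2^{mJ}$.

*Step 1: choosing the helpers.* Starting from $W_0=W$, we construct $W_i,H_i,z_i,s_i$ for $i=1,\dots,N$. At stage $i$, call a pattern *rare* if it belongs to at most half of the members of $H_{i-1}$. At least one of $s$ and $-s$ is rare. So for some $z_i\in W_{i-1}$, the pattern $s(x,z_i)$ is rare for at least $(|W_{i-1}|-1)/2$ items $x\in W_{i-1}$. Let $s_i$ be the most frequent of these rare patterns, and put

$$W_i=\{x\in W_{i-1}\setminus\{z_i\}:s(x,z_i)=s_i\},\qquad H_i=\{h\in H_{i-1}:s_i\in h\}.$$

Then $|H_i|\le|H_{i-1}|/2$, so $H_N$ is empty. That is,

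$$\text{no member of }H_0\text{ contains all of }s_1,\dots,s_N.\tag{2}$$

Also $|W_i|\ge|W_{i-1}|/2^{m+2}$. Since $N\le9m^3$ and $2^d\le m$, a large $C_1$ ensures

$$|W_N|>(2N2^d+1)^{N2^d}.\tag{3}$$

*Step 2: choosing $x$.* For distinct $x,p\in W_N$, let $\sigma_i(x,p)=\operatorname{sgn}(f(p,z_i)-f(x,z_i))\in\Sigma$. Define $u(x,p)\in\mathbb R^{[N]\times\Sigma}$ by

$$u(x,p)_{i,\sigma}=\mathbf 1[\sigma_i(x,p)=\sigma]-\mathbf 1[\sigma_i(x,p)=-\sigma].$$

Then $u(p,x)=-u(x,p)$ and $\|u(x,p)\|_1=2N$. Let $w_x$ be the point of least Euclidean norm in the convex hull of $\{u(x,p):p\in W_N\setminus\{x\}\}$. It satisfies $\langle w_x,u(x,p)\rangle\ge\|w_x\|^2$ for all $p$.

Suppose $\|w_x\|^2\ge2^{-d}$ for every $x$. Then $\langle w_x-w_p,u(x,p)\rangle\ge2^{1-d}$, so $\|w_x-w_p\|_\infty\ge1/(N2^d)$ whenever $x\ne p$. All $w_x$ lie in $[-1,1]^{N2^d}$, so this contradicts (3).

Fix $x$ with $\|w_x\|^2<2^{-d}$, and write $w_x=\mathbb E\,u(x,p)$ for a random $p\in W_N\setminus\{x\}$. Let $q_i$ be the law of $\sigma_i(x,p)$, and let $p'$ be an independent copy of $p$. Then

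$$\mathbb P[\sigma_i(x,p)=-\sigma_i(x,p')]=\sum_\sigma q_i(\sigma)^2-\frac12\sum_\sigma\big(q_i(\sigma)-q_i(-\sigma)\big)^2>2^{-d-1}.$$

On this event, $f(x,z_i)\le f(p,z_i)\vee f(p',z_i)$. Now draw $J$ independent couples $(p_j,p_j')$. Since $N\exp(-J2^{-d-1})\le9m^3e^{-4m}<1$, there is an outcome for which the sets

$$I_j=\{i:f(x,z_i)\le f(p_j,z_i)\vee f(p'_j,z_i)\},\qquad j\le J,$$

cover $[N]$.

*Step 3: choosing $P$.* Let $h_j$ be the smallest brick containing $\{s_i:i\in I_j\}$. By (2), the union of the $h_j$ is not in $H_0$. So there are $j,j'$ and a pattern $s\in h_j$ with $-s\in h_{j'}$. Put $P=\{p_j,p'_j,p_{j'},p'_{j'}\}$.

Fix $\lambda$. By minimality of the bricks, some $i\in I_j$ has $s_i(\lambda)=s(\lambda)$, and some $i'\in I_{j'}$ has $s_{i'}(\lambda)=-s(\lambda)$. Then $z=z_i$ and $z'=z_{i'}$ satisfy (1). They lie outside $W_N$, and hence outside $P\cup\{x\}$. ∎

### D. Proof of Theorem 3.2

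Replacing values by ranks, we may assume that $f$ takes values in $[M]^d$ for some integer $M$. Suppose that no set of at most $111$ items has a hidden item. We will show that $\log|V|\le2^{O(d)}$, with absolute implied constants throughout. The plan is to give each item a short signature, and to use Proposition A.6 to show that few items can share one.

**Hubs and types.** Apply Proposition A.1(iii) to the values of $f$. This gives at most $2^{2^{d+2}}$ special pairs. A *hub* is a union of two special pairs, possibly equal. Let $\mathcal A$ be the set of hubs, and let $V_0$ be the set of items lying in no hub. For every pair $\{x,y\}$, fix a hub $a(x,y)$ with

$$f(x,y)\le F(a(x,y)).\tag{4}$$

Let $x\in V_0$ and $Q\in[M]^d$. We say that $(x,Q)$ *guards* a hub $a$ if there is a set $G$ with $a\subseteq G\subseteq V\setminus\{x\}$ and $|G|\le10$ such that

$$f(x,v)\le F(G)\vee Q\quad\text{for all }v\in G.\tag{5}$$

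Define

$$\Gamma(x,Q)=\{x\}\cup\{y\in V_0\setminus\{x\}:(x,Q)\text{ guards }a(x,y)\}.$$

A *cluster* is a subset of $V_0$ with between two and five elements. The *type* $\tau(x,Q)$ is the family of those $A\subseteq[d]$ for which some cluster $T\subseteq\Gamma(x,Q)$ has $F_i(T)\ge Q_i$ for all $i\in A$. Let $\mathcal T$ be the set of all families of subsets of $[d]$, so that $|\mathcal T|=2^{2^d}$.

**Claim 1:** No type $\tau(x,Q)$ contains both a set and its complement.

*Proof of Claim 1:* Otherwise there are clusters $T,T'\subseteq\Gamma(x,Q)$ with $Q\le F(T)\vee F(T')$. For each of the at most ten items $y\in(T\cup T')\setminus\{x\}$, choose a set $G_y$ as in (5) for the hub $a(x,y)$. Let $S$ be the union of the sets $G_y\cup\{y\}$. Then $x\notin S$ and $2\le|S|\le110$.

By (4), $f(x,y)\le F(S)$ for each such $y$. Hence $F(T)\vee F(T')\le F(S)$, and so $Q\le F(S)$. By (5), $f(x,v)\le F(S)$ for all remaining $v\in S$. Thus $x$ is hidden in $S\cup\{x\}$, a contradiction. ∎

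A *probe* is a triple $\gamma=(x,T,Q)$, where $T$ is a cluster, $x\in T$, and $Q\in[M]^d$ satisfies $F(T)\le Q$. Its *root* is $x$ and its type is $\tau(x,Q)$. It guards the hubs that $(x,Q)$ guards. We say that $\gamma^*=(x^*,T^*,Q^*)$ *blocks* $\gamma$ if

$$T\not\subseteq\Gamma(x^*,Q^*),\qquad\text{or}\qquad F_i(T)\le F_i(T^*)<Q_i\ \text{ for some }i.\tag{6}$$

**Claim 2:** Of any two probes of the same type, possibly equal, at least one blocks the other.

*Proof of Claim 2:* Suppose neither does, and let $A=\{i:F_i(T^*)\ge F_i(T)\}$. Then $T^*\subseteq\Gamma(x,Q)$ and $F_i(T^*)\ge Q_i$ for $i\in A$, so $A\in\tau(x,Q)$. Likewise, $T\subseteq\Gamma(x^*,Q^*)$ and $F_i(T)\ge Q_i^*$ for $i\notin A$, so $[d]\setminus A\in\tau(x^*,Q^*)$. This contradicts Claim 1. ∎

**An equilibrium for each list of types.** Put

$$\eta=10^{-5},\qquad k=\lceil2\eta^{-2}\ln(100|\mathcal A|)\rceil=2^{O(d)}.$$

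Let $B=(b_1,\dots,b_k)\in\mathcal T^k$. A *$B$-profile* is a family $\omega=(\omega_j)_{j\in I}$ of probes, indexed by a possibly empty set $I\subseteq[k]$, such that:

- all the $\omega_j$ have the same root;
- $\omega_j$ has type $b_j$;
- for each hub, at most $\eta k$ of the $\omega_j$ fail to guard it.

For a distribution $\mu$ on the finite set of $B$-profiles, write

$$\beta_j^\mu(\gamma)=\mathbb P_{\omega\sim\mu}[\omega_j\text{ is defined and blocks }\gamma].$$

**Claim 3:** For each $B$ there is a $\mu$ such that every $B$-profile $\omega$ has at most $k/25$ indices $j$ with $\beta^\mu_j(\omega_j)\le1/100$.

*Proof of Claim 3:* Let $\psi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,1/100]$ and to $0$ on $[1/50,1]$. The function

$$U(\omega,\mu)=\sum_{j\in I}\psi\big(\beta_j^\mu(\omega_j)\big)$$

is continuous in $\mu$. By Kakutani's fixed point theorem, some $\mu$ is supported on the maximizers of $U(\cdot,\mu)$.

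Let $\Omega_j$ be the set of profiles for which $\omega_j$ is defined and $\beta^\mu_j(\omega_j)<1/50$. Draw two independent profiles from $\mu$. If both lie in $\Omega_j$, then by Claim 2 the $j$th probe of one blocks that of the other. Hence $\mu(\Omega_j)^2\le2\mu(\Omega_j)/50$, and so $\mu(\Omega_j)\le1/25$. Therefore

$$\max_\omega U(\omega,\mu)=\mathbb E_{\omega\sim\mu}U(\omega,\mu)\le\sum_j\mu(\Omega_j)\le k/25.\qquad∎$$

Fix such a distribution $\mu^B$ for every $B$, and write $\beta^B_j$ for the corresponding function. For $v\in V_0$, define

$$e_j^B(v)=\mathbb P_{\omega\sim\mu^B}[\omega_j=(x,T,Q)\text{ is defined and }v\notin\Gamma(x,Q)].$$

In a profile with root $x$, the event $v\notin\Gamma(x,Q)$ means that $v\ne x$ and the hub $a(x,v)$ is not guarded. The definition of a profile thus gives

$$\sum_{j\le k}e^B_j(v)\le\eta k.\tag{7}$$

**Rounding.** For each $B$, $j$, $i$ and each $t\in[200d]$, mark the least $\theta\in[M]$, if there is one, such that

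$$\mathbb P_{\omega\sim\mu^B}[\omega_j=(x,T,Q)\text{ is defined and }F_i(T)\le\theta]\ge\frac{t}{200d}.$$

Let $\Theta_i$ consist of $M$ and all values marked for coordinate $i$. Put $\Theta=\Theta_1\times\dots\times\Theta_d$. Then $|\Theta|\le(200dk|\mathcal T|^k+1)^d$, so $\log|\Theta|\le2^{O(d)}$.

For a cluster $T$, let $Q(T)$ be the least point of $\Theta$ with $Q(T)\ge F(T)$. The interval $[F_i(T),Q_i(T))$ contains no marked value. It therefore has mass at most $1/(200d)$ under each of the distributions just used. By (6), for all $B$, $j$ and $x\in T$,

$$\beta^B_j(x,T,Q(T))\le\frac1{200}+\sum_{v\in T}e_j^B(v).\tag{8}$$

**Messages.** A *message* is a triple $(D,j,B_{-j})$. Here $D$ is a set of at most $2/\eta$ hubs, $j\in[k]$, and $B_{-j}$ is a list of $k$ types whose $j$th entry is left blank. We write $B[b]$ for the list with $b$ in the blank.

A *challenge* is an element of the disjoint union of $\mathcal T$ and $\Theta$. For $v\in V_0$, the message *fails $v$*

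- on $b\in\mathcal T$, if $e_j^{B[b]}(v)>10^{-3}$;
- on $Q\in\Theta$, if $(v,Q)$ guards every hub in $D$ and some probe $\gamma=(v,T,Q)$ satisfies $\beta_j^{B[b]}(\gamma)\le1/100$, where $b=\tau(v,Q)$.

**Claim 4:** For every $v\in V_0$ and every distribution $\nu$ on challenges, some message fails $v$ with $\nu$-probability at most $0.06$.

*Proof of Claim 4:* We build $D$ greedily from the empty set. Say that $Q\in\Theta$ *survives* if $(v,Q)$ guards every hub in the current $D$. As long as some hub $a$ satisfies

$$\nu\{Q:Q\text{ survives and }(v,Q)\text{ does not guard }a\}>\eta/2,$$

add it to $D$. Each step removes more than $\eta/2$ of the surviving mass, so at the end $|D|\le2/\eta$.

Draw challenges $c_1,\dots,c_k$ independently from $\nu$. Let $b_j=c_j$ if $c_j\in\mathcal T$, and $b_j=\tau(v,c_j)$ otherwise. Put $B=(b_1,\dots,b_k)$. Call $j$ *bad* if the message $(D,j,B_{-j})$ fails $v$ on $c_j$. This message is independent of $c_j$, so it suffices to show that the expected number of bad indices is at most $0.06k$. Note that for every $j$, the completed list $B[b_j]$ is the same list $B$.

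By (7), at most $1000\eta k=k/100$ bad indices have $c_j\in\mathcal T$.

For each bad index with $c_j\in\Theta$, choose a probe $\gamma_j=(v,T_j,c_j)$ with $\beta_j^B(\gamma_j)\le1/100$. All these $c_j$ survive. By Hoeffding's inequality, except with probability $|\mathcal A|e^{-\eta^2k/2}\le1/100$, every hub is left unguarded by $(v,c_j)$ for at most $\eta k$ indices $j$ with $c_j$ surviving. In that case the $\gamma_j$ form a $B$-profile, so by Claim 3 there are at most $k/25$ of them.

The expected fraction of bad indices is thus at most $0.01+0.04+0.01$. ∎

**Signatures.** By Claim 4 and the minimax theorem, each $v\in V_0$ has a random message that fails it on any fixed challenge with probability at most $0.06$. Draw

$$R=\lceil50\ln(|\mathcal T|+|\Theta|)\rceil+1=2^{O(d)}$$

independent copies. For a fixed challenge, Hoeffding's inequality bounds the probability of at least $R/6$ failures by $e^{-R/50}$. By a union bound, there is a sequence of $R$ messages such that, on every challenge, fewer than $R/6$ of them fail $v$. Fix one such sequence and call it the *signature* of $v$. The number of possible signatures is at most

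$$\big(k\,|\mathcal T|^k(|\mathcal A|+1)^{2/\eta}\big)^R\le2^{2^{O(d)}}.\tag{9}$$

**Claim 5:** At most $2^{2^{O(d)}}$ items share a signature.

*Proof of Claim 5:* Let $W$ be the set of items with a given signature. Let $a_1,\dots,a_\ell$ be the hubs occurring in its messages, adding an arbitrary hub if there are none. Then $\ell\le2R/\eta$, so $m=\ell2^d\le2^{O(d)}$. The functions

$$g_\lambda(v)=\max_{u\in a_\lambda}f(v,u)$$

have injective coordinates on $V_0$.

Suppose $|W|\ge2^{C_1m^5}$, and take $x$ and $P$ from Proposition A.6. Put $T=P\cup\{x\}$, $Q=Q(T)$ and $b=\tau(x,Q)$.

We check that $(x,Q)$ guards every $a_\lambda$. Take $z,z'$ as in (1) and let $G=a_\lambda\cup\{z,z'\}\cup P$, which has at most ten elements.

- For $v\in a_\lambda$, we have $f(x,v)\le g_\lambda(x)\le g_\lambda(z)\vee g_\lambda(z')\le F(G)$.
- For $v\in\{z,z'\}$, we have $f(x,v)\le F(G)$ by (1).
- For $v\in P$, we have $f(x,v)\le F(T)\le Q$.

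Now pose the challenge $Q$ to $x$, and the challenge $b$ to every $v\in T$. These are at most six challenges, and each causes fewer than $R/6$ failures in the common signature. So some message $(D,j,B_{-j})$ of the signature fails on none of them.

Since it does not fail on $b$, we have $e_j^{B[b]}(v)\le10^{-3}$ for all $v\in T$. By (8), $\beta_j^{B[b]}(x,T,Q)\le1/100$. But $(x,Q)$ guards every hub in $D$, so the message does fail $x$ on $Q$. This contradiction gives $|W|<2^{C_1m^5}$. ∎

At most $2\cdot2^{2^{d+2}}$ items lie outside $V_0$. Together with (9) and Claim 5, this gives $|V|<2^{2^{Cd}}$ for an absolute constant $C$, which proves Theorem 3.2. ∎

### E. Proof of Theorem 3.1

The upper bounds follow from Propositions A.2 and A.3. For the lower bounds, we verify the hypothesis of Proposition A.4 with $N=\lfloor n^{1/(2K)}\rfloor$ and $n$ large.

*Case $K\ge3$ and $d=1$.* There is only one top pair, so every $K$-set has a hidden item.

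*Case $K\ge5$ and $d=\lfloor\frac13\log\log\log n\rfloor$.* Since $\log6<3$, we have $d6^d=o(\log\log n)$. Hence Proposition A.5 applies to $N$ items.

*Case $K\ge111$ and $d=\lfloor(\log\log n)/(220C)\rfloor$.* Theorem 3.2 gives a set of at most $111$ items, which we must enlarge to exactly $K$ items. Let $f$ be a $d$-dimensional pair feature on $N$ items. Reserve $K$ items, and let $Y_t$ consist of the first $t$ of them. On the other $N-K$ items, put $h_t(v)=\max_{u\in Y_t}f(v,u)$ and

$$f'(v,w)=\Big(f(v,w),\ \big(h_t(v)\vee h_t(w)\big)_{\max(1,K-111)\le t\le K-3}\Big).$$

The feature $f'$ has dimension at most $110d$, and $2^{2^{110Cd}}\le2^{\sqrt{\log n}}\le N-K$. By Theorem 3.2, some item $x$ is hidden for $f'$ in a set $S$ with $3\le|S|\le111$. In particular, $x$ is hidden in $S$ for $f$.

Let $t=K-|S|$. If $t=0$, we are done. Otherwise the coordinates of $f'$ indexed by $t$ give

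$$h_t(x)\le\max_{v\in S\setminus\{x\}}h_t(v)\le F\big((S\setminus\{x\})\cup Y_t\big).$$

So $x$ is hidden for $f$ in the $K$-set $S\cup Y_t$.

In each case, Proposition A.4 shows that models of width at most $d$ realize a vanishing fraction of the choice rules. ∎
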